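# Admissible Boundary Corrections for Smoothing Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Eubank–Speckman correction removes the boundary bias of an $m$th order smoothing spline by a change of rank $2m$ in the smoother matrix. The corrected matrix is in general not symmetric, and the estimator is then inadmissible. We ask what rank is needed if the corrected estimator must be linear and admissible among linear estimators. For designs whose density is bounded above and below, the rate $n^{-4m/(4m+1)}$ is attainable on a Sobolev ball of order $2m$ if and only if the rank is at least of order $\log n$. On a ball of $C^s$, $s\ge 2m$, the threshold has order $\log\log n$. The best Sobolev rate at a fixed rank is found for every rank when $m=1$, and for the ranks $2m(km-1)$, $k=1,2,\ldots$, in general. These rates are attained by partial splines that cost $O(n)$ operations per covariate.

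*Key Words and Phrases:* Smoothing spline, boundary correction, admissibility, partial spline, low rank perturbation.

## 1. Introduction

A smoothing spline imposes boundary conditions on its fit, and it pays in bias when the regression function does not share them. Eubank and Speckman (1991) showed that $2m$ extra terms repair an $m$th order spline. Kim (1998) supplied a fast algorithm and, for the linear spline, the first order risk. The repair has a side effect: it destroys the symmetry of the smoother matrix, and with it the admissibility of the estimator. This paper determines how many terms are needed when admissibility is to be kept. No fixed number is enough.

Let $t_1<\cdots<t_n$ lie in $[0,1]$ and suppose that

$$y_i=\mu(t_i)+\epsilon_i,\qquad i=1,\ldots,n,\tag{1}$$

with uncorrelated errors of mean zero and variance $\sigma^2>0$. Write $\langle x,y\rangle_n=n^{-1}x^Ty$, with norm $\|\cdot\|_n$, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$. Where a vector is required, a function stands for its values at the design points. The Sobolev space $W^p$ has squared norm $\|f\|^2+\|f^{(p)}\|^2$, and $C^s=C^s[0,1]$ has norm $\max_{i\le s}\sup|f^{(i)}|$.

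The smoothing spline minimizes

$$\|y-f\|_n^2+\lambda\|f^{(m)}\|^2\tag{2}$$

over $W^m$. Denote its vector of fitted values by $S_\lambda y$, and put $D=I-S_\lambda$ and $h=\lambda^{1/(2m)}$. A linear estimator $Hy$ has risk

$$\mathrm R_n(H,\mu)=\|(I-H)\mu\|_n^2+\sigma^2n^{-1}\operatorname{tr}H^TH.\tag{3}$$

For $\mu\in W^{2m}$ and a regular design, the spline achieves the rate

$$n^{-4m/(4m+1)}\tag{4}$$

when

$$\mu^{(m+j)}(0)=\mu^{(m+j)}(1)=0,\qquad j=0,\ldots,m-1.\tag{5}$$

Otherwise the boundary dominates its bias (Rice and Rosenblatt 1983).

One can recover (4) by changing the penalty, as in Oehlert (1992). Eubank and Speckman (1991) instead keep $S_\lambda$ and add a matrix of low rank. Let the columns of $Q$ hold $2m$ polynomials dual to the functionals in (5), and let $P$ be the orthogonal projector onto the column space of $DQ$. Their smoother is

$$\tilde H=S_\lambda+P(I-S_\lambda),\tag{6}$$

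and it attains (4) without (5). For $m=1$, a uniform design and $\mu\in C^3$, Kim (1998) found the leading terms of its risk to be $\lambda^2\int(\mu_0'')^2+\sigma^2/(4n\sqrt\lambda)$, where $\mu_0''=\mu''-\int\mu''$. He pointed out that the correction therefore affects the risk globally.

The matrix (6) is symmetric only if $P$ commutes with $S_\lambda$. But $Hy$ is admissible among linear estimators of the mean vector exactly when $H$ is symmetric with eigenvalues in $[0,1]$ (Cohen 1966, Rao 1976). Every least squares smoother with a nonnegative quadratic penalty has this form. We are thus led to the class of *admissible corrections of rank $r$*,

$$\mathcal A(\lambda,r)=\{H:\ H=H^T,\ 0\le H\le I,\ \operatorname{rank}(H-S_\lambda)\le r\}.\tag{7}$$

Here $H$ and $\lambda$ are nonrandom, but may depend in any way on $n$ and the design. We ask how small the risk can be in this class.

The question does not seem to have been considered. Cohen (1966) improves a nonsymmetric $H$ by passing to $I-\{(I-H)^T(I-H)\}^{1/2}$, and Linton (2001) studies symmetrized smoothing weights. Cohen's operation need not preserve low rank. Shmueli, Drineas and Avron (2022) show that square roots of low rank updates are approximately low rank updates, which is an upper bound on the rank needed for approximation in norm. Rice (1986) and Speckman (1988) found that the symmetric partial spline estimates a regression coefficient with more bias than a nonsymmetric competitor, but there the covariates are given. Raket (2026) describes all self-adjoint boundary conditions for the spline penalty. There is also a related obstruction for difference operators: summation by parts in a diagonal norm limits the boundary order to half the interior order (see Hicken and Zingg 2013). None of these results bounds the risk over (7) from below.

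Except in Theorem 4, we assume that for some fixed $\gamma\ge1$,

$$\gamma^{-1}n|U|\le\#\{i:t_i\in U\}\le\gamma n|U|\quad\text{for all intervals }U\subset[0,1]\text{ with }|U|\ge n^{-1/2},\tag{8}$$

and that $n$ exceeds a constant depending on $m$ and $\gamma$. This covers uniform designs. Almost surely, it also covers large samples from a density bounded above and away from zero. The letters $c$ and $C$ denote positive constants depending only on $m$, $\gamma$, the fixed auxiliary functions below, and on $s$ and $\sigma$ where these occur. We put

$$a_j=m-j-\tfrac12,\quad j=0,\ldots,m-1,\qquad\text{so that}\qquad 2\sum_ja_j=m^2 .$$

Section 2 constructs admissible corrections and explains how to compute them. Section 3 gives their rates and the matching lower bounds. It also shows that slightly more than $\log n$ terms recover the risk of (6) to first order. The supporting lemmas are proved in Section 4.

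## 2. Computation of the estimator

Our estimators are partial splines (Wahba 1990, Chapter 6). For an $n\times r$ matrix $Z$ we minimize

$$\|y-Zb-f\|_n^2+\lambda\|f^{(m)}\|^2\tag{9}$$

over $b$ and $f$. Eliminating $f$ leaves $\langle D(y-Zb),y-Zb\rangle_n$, and the smoother matrix is

$$H_Z=S_\lambda+DZ(Z^TDZ)^-Z^TD.\tag{10}$$

We have $I-H_Z=D^{1/2}(I-\Pi)D^{1/2}$, where $\Pi$ is the orthogonal projector onto the columns of $D^{1/2}Z$. Hence $H_Z\in\mathcal A(\lambda,r)$.

The covariates are rescaled copies of $m$ fixed shapes. By Lemma 7 there are $\varepsilon\in(0,1/4]$ and functions $\omega_0,\ldots,\omega_{m-1}\in W^m[0,\infty)$, vanishing on $[1,\infty)$, such that

$$\omega_j(x)=x^j\ \text{ on }[0,\varepsilon],\qquad\int x^i\omega_j(x)\,dx=\delta_{ij}\int\omega_j^2,\quad 0\le i<m.\tag{11}$$

For example, when $m=1$ we may take $\varepsilon=1/4$ and $\omega_0(x)=(1-u)(1-\sqrt5\,u)$ on $[1/4,1]$, where $u=(4x-1)/3$.

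For each $j$ choose integers $1\le n_{j1}<n_{j2}<\cdots$ and define a ladder of lengths

$$\ell_{j0}=1,\qquad\ell_{jk}=\varepsilon^{mn_{jk}+j},\quad k\ge1.\tag{12}$$

Let $r_j$ count the $k\ge1$ with $\ell_{jk}\ge Lh$, where $L>1$ is the constant of Lemma 8. For $1\le k\le r_j$ let $z_{jk}$ be the function that vanishes on $[\ell_{jk},1]$ and has $m$th derivative

$$w_{jk}(t)=\ell_{jk}^{\,j}\,\omega_j(t/\ell_{jk}).\tag{13}$$

The columns of $Z$ are the $z_{jk}(t)$ and their reflections $z_{jk}(1-t)$, so $r=2\sum_jr_j$.

We use two ladders. The *geometric ladder* with parameter $\theta>0$ is

$$n_{jk}=kp_j,\qquad p_j=\min\{p\in\mathbb N,\ p\ge1:\ \varepsilon^{mp}\le h^{\theta/a_j}\}.\tag{14}$$

The *sparse ladder* is

$$n_{j1}=1,\qquad n_{j,k+1}=\Big\lceil\Big(1+\frac1{4m}\Big)n_{jk}\Big\rceil.\tag{15}$$

Suppose that $n^{-1/2}\le h<1$. Then $r=O(\log n)$, and by (8) and (12) the whole matrix $Z$ has $O(n)$ nonzero entries. One application of $D$ costs $O(n)$ operations (Reinsch 1967, Hutchinson and de Hoog 1985). So $DZ$, $Z^TDZ$ and $Z^TD^2Z$ can be formed in $O(nr)$ operations. The matrix $Z^TDZ$ is positive definite by (25) below. Its Cholesky factor gives both the solution of $Z^TDZb=Z^TDy$ and

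$$\operatorname{tr}H_Z=\operatorname{tr}S_\lambda+\operatorname{tr}\{(Z^TDZ)^{-1}Z^TD^2Z\}.$$

The first trace is available in $O(n)$ operations (Hutchinson and de Hoog 1985). The fit $S_\lambda y+DZb$ and its generalized cross-validation score therefore cost $O(n(r+1))$ operations in all.

## 3. Asymptotics for corrections of rank $r$

For a normed function space $\mathcal F$ define the maximum bias

$$\beta(H,\mathcal F)=\sup\{\|(I-H)\mu\|_n:\ \|\mu\|_{\mathcal F}\le1\}.$$

The bias of (6) is $\min_b\|D(\mu-Qb)\|_n$, so Lemma 3(b) gives $\beta(\tilde H,W^{2m})\le C\lambda$. Our first result measures how far an admissible correction must fall short of this. Its constants do not depend on $r$ or $\theta$.

**Theorem 1.** *Assume (8) and $n^{-1/2}\le h<1$.*

*(a) Every $H\in\mathcal A(\lambda,r)$ satisfies*

$$\lambda+\beta(H,W^{2m})\ge c\,\lambda\,h^{-m^2/(r+2m)}.$$

*(b) The geometric ladder gives $\beta(H_Z,W^{2m})\le C\lambda h^{-\theta}$, and its number of covariates is at most*

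$$r(\theta)=2\sum_{j=0}^{m-1}\big(\lceil a_j/\theta\rceil-1\big)<m^2/\theta .$$

*If $\theta=1/(2k)$ for a positive integer $k$, then $r(\theta)=2m(km-1)$, and at this rank the exponents in (a) and (b) are equal.*

**Proof.** (a) Let $J:W^{2m}\to(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$ be evaluation at the design points. Define

$$A=I+\lambda^{-1}D,\qquad X=I+\lambda^{-1}(I-H),\qquad\Lambda=(JJ^*+\lambda^2I)^{-1/2}.\tag{16}$$

Then $X$ is symmetric and $\operatorname{rank}(X-A)\le r$. With $K=\beta(H,W^{2m})/\lambda$, the operator norms satisfy

$$\|X\Lambda^{-1}\|^2\le\|XJ\|^2+\lambda^2\|X\|^2\le C(1+K)^2 .$$

Let $s_1\ge s_2\ge\cdots$ be the singular values of $A\Lambda^{-1}$. Lemma 4 verifies the hypotheses of Lemma 5, which yields

$$s_1s_2\cdots s_{2m}\le\{C(1+K)\}^{r+2m}.\tag{17}$$

We now bound the left side from below. Since $\Lambda^{-2}\ge JJ^*$, each $s_i$ is at least the $i$th singular value of $AJ$. Fix $j<m$ and let $f$ lie in the span of $t^m,\ldots,t^{m+2j+1}$, a space of dimension $2j+2$. By uniqueness of Hermite interpolation, one of the numbers $|f^{(m+i)}(0)|$, $|f^{(m+i)}(1)|$ with $i\le j$ is at least $c\|f\|_{W^{2m}}$. Lemma 3(c) then gives

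$$\|Af\|_n\ge\lambda^{-1}\|Df\|_n\ge(ch^{-a_j}-C)\|f\|_{W^{2m}}.$$

Hence $s_{2j+2}\ge ch^{-a_j}-C$. Lemma 4 also gives $s_i\ge c$ for all $i$. Together these bounds imply $s_{2j+1}\ge s_{2j+2}\ge ch^{-a_j}$. The left side of (17) is therefore at least $ch^{-m^2}$, and taking roots proves (a).

(b) If $1\le k\le r_j$, then $h<\ell_{jk}\le h^{k\theta/a_j}$, so $k<a_j/\theta$. This gives the count. By the minimality of $p_j$,

$$\ell_{jk}/\ell_{j,k+1}\le\varepsilon^{-2m}h^{-\theta/a_j},\qquad k\ge0.$$

The bias bound now follows from Lemma 8. When $\theta=1/(2k)$ every $a_j/\theta$ is an integer, so $r(\theta)=2km^2-2m$. ∎

One might hope that a fixed rank would suffice for smoother functions. To show that it does not, we exhibit large nonsingular compressions of $H-S_\lambda$.

Fix smooth functions $\psi$ and $\phi$ on $[0,\infty)$ that vanish on $[1,\infty)$, with $\psi=1$ and $\phi=0$ on $[0,1/2]$, $\int\psi=0$ and $\int\phi=1$. Take lengths $1/2\ge\ell_0>\cdots>\ell_N\ge h$ with $\ell_{i+1}\le\ell_i/2$. For $k=1,\ldots,N$ let $u_k$ and $v_k$ vanish near $1$ and satisfy

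$$u_k^{(m)}(t)=\ell_{k-1}^{-1/2}\psi(t/\ell_{k-1}),\qquad v_k^{(m)}(t)=\ell_k^{-1/2}\phi(t/\ell_k).$$

Say that $u_k$ has *level* $k-1$ and $v_k$ has level $k$. Let $e_k$ and $o_k$ be the members of this pair with even and odd level. For $H\in\mathcal A(\lambda,r)$ set

$$M_{kk'}=\lambda^{-1}\langle(H-S_\lambda)e_k,o_{k'}\rangle_n .\tag{18}$$

The matrix $M$ has rank at most $r$. Each entry involves a function $f$ of some level $i$ and a function $g$ of a level $i'>i$. Because $H$ is symmetric, we may let it act on $f$, the smoother of the two. By Lemma 6, the entry has main term $(\ell_{i'}/\ell_i)^{1/2}$ if $f$ is a $u$ and $g$ is a $v$, and main term zero otherwise. The error is at most

$$Ch(\ell_i\ell_{i'})^{-1/2}+C\lambda^{-1}\|(I-H)f\|_n\,\ell_{i'}^{\,m}.\tag{19}$$

The same construction settles the odd ranks for the linear spline.

**Theorem 2.** *Assume (8) and $n^{-1/2}\le h<1$, and let $s\ge2m$ be an integer.*

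*(a) Every $H\in\mathcal A(\lambda,r)$ satisfies $\lambda+\beta(H,C^s)\ge c\lambda h^{-\eta}$, where $\eta=(4s)^{-(r+1)}/12$.*

*(b) The sparse ladder has at most $C\log\log(e^2/h)$ covariates, and it gives $\beta(H_Z,C^{2m})\le C\lambda$.*

*(c) If $m=1$ and $r<2N$ for an integer $N$, every $H\in\mathcal A(\lambda,r)$ satisfies $\lambda+\beta(H,W^2)\ge c_N\lambda h^{-1/(2N)}$, where $c_N>0$ depends only on $N$ and $\gamma$.*

**Proof.** (a) Put $K=\beta(H,C^s)/\lambda$, $N=r+1$, $q=4s$ and $x=h^{1/(3q^N)}$. Then $h^{-\eta}=x^{-1/4}$, so we may assume $x\le1/2$. Take $\ell_i=x^{q^i}$, which gives $h=\ell_N^3$.

Form (18) after multiplying each $v_k$ by $(\ell_{k-1}/\ell_k)^{1/2}$. The diagonal main terms become $1$. A nonzero off-diagonal main term comes from $u_a$ and $v_b$ with $a<b$, and it equals $(\ell_{b-1}/\ell_{a-1})^{1/2}\le\ell_{b-1}^{1/4}$.

The rescaling multiplies (19) by at most $(\ell_i\ell_{i'})^{-1/2}$. Before rescaling, $\|f\|_{C^s}\le C\ell_i^{m-s-1/2}$. Since $\ell_i^s\ge\ell_{i'}^{1/4}$, the error in an entry is at most

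$$Ch\ell_N^{-2}+CK\ell_i^{m-s-1}\ell_{i'}^{m-1/2}\le C(1+K)\ell_{i'}^{1/4}.$$

For the entry $(k,k')$ we have $i'\ge\max(k,k')-1$. The absolute values of all the entries of $M-I$ therefore sum to at most

$$C(1+K)\sum_{k\ge1}2k\,x^{q^{k-1}/4}\le C(1+K)x^{1/4}.$$

Since $N>r$, the matrix $M$ is singular, so this bound is at least $1$.

(b) We have $n_{jk}\ge(1+1/(4m))^{k-1}$, while $n_{jk}\le C\log(1/h)$ for $k\le r_j$. This gives the count.

For $k\ge1$, (15) gives $\ell_{jk}/\ell_{j,k+1}\le C\ell_{jk}^{-1/(4m)}$. Also, the quantities $\xi_{jk}$ of Lemma 8 satisfy $\xi_{jk}^2\le C\ell_{jk}\|\mu\|_{C^{2m}}^2$. As $2a_j<2m$, the $(j,k)$ term in (23) is at most $C\ell_{jk}^{1/2}\|\mu\|^2_{C^{2m}}$. The same bound holds for $k=0$, and the $\ell_{jk}^{1/2}$ have a bounded sum.

(c) Put $K=\beta(H,W^2)/\lambda$. For a constant $L_1\ge1$ to be chosen, set $\rho=(2L_1h)^{1/(2N)}$ and $\ell_i=\rho^{2i}/2$, so that $\ell_N=L_1h$. We may assume $\rho^2\le1/2$, since otherwise the claim is trivial.

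Form the $2N\times2N$ version of (18) from the pairs $(u_k,v_k)$ and their reflections. Its diagonal main terms equal $\rho$, and the others are at most $\rho^2$. Since $\|f\|_{W^2}\le C/\ell_i$, the error (19) is at most $C\rho/L_1+CK\rho^2$. The matrix is singular, so

$$2NC\{L_1^{-1}+(1+K)\rho\}\ge1 .$$

Taking $L_1=4NC$ gives $1+K\ge(4NC\rho)^{-1}$, as required. ∎

We now optimize over the smoothing parameter as well. Define

$$\mathrm R_n^*(r,\mathcal F)=\inf_{\lambda>0}\ \inf_{H\in\mathcal A(\lambda,r)}\ \sup_{\|\mu\|_{\mathcal F}\le1}\mathrm R_n(H,\mu).$$

**Theorem 3.** *Assume (8) for all large $n$.*

*(a) For a fixed integer $k\ge1$ and $r=2m(km-1)$,*

$$\mathrm R_n^*(r,W^{2m})\asymp n^{-(4mk-1)/(4mk+k-1)}.$$

*When $m=1$ this holds for every fixed $r\ge0$, with $k=\lfloor r/2\rfloor+1$.*

*(b) $\mathrm R_n^*(r_n,W^{2m})=O(n^{-4m/(4m+1)})$ if and only if $\liminf r_n/\log n>0$.*

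*(c) Let $s\ge2m$ be an integer. Then $\mathrm R_n^*(r_n,C^s)=O(n^{-4m/(4m+1)})$ holds if $r_n\ge C\log\log n$ for large $n$, and only if $r_n\ge c\log\log n$ for large $n$.*

*(d) Suppose that $H_n\in\mathcal A(\lambda_n,r_n)$ and that $\mathrm R_n(H_n,\mu)=O(n^{-4m/(4m+1)})$ for each fixed $\mu\in C^\infty[0,1]$. Then $\liminf r_n/\log\log n>0$.*

**Proof.** By Lemma 2, the variance term in (3) has exact order $1/(nh)$ whenever $H\in\mathcal A(\lambda,r)$, $n^{-1/2}\le h<1$ and $rh\to0$.

For the upper bound in (a), use Theorem 1(b) with $\theta=1/(2k)$ and $h=n^{-1/(4m+1-2\theta)}$. For sufficiency in (b) and (c), take $h=n^{-1/(4m+1)}$. In (b) use the geometric ladder with $\theta=m^2/r_n$, for which $h^{-\theta}$ is bounded. In (c) use the sparse ladder.

For the lower bounds we first restrict $h$. Put $s=2m$ in the Sobolev case, and let $\delta=1/(4s+2)$. It suffices to consider $H\in\mathcal A(\lambda,r)$ with $r\le\log n$ and maximum risk at most $n^{-2/3}$. Note that $\operatorname{tr}S_\lambda^2$ is nonincreasing in $\lambda$.

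If $h<n^{-1/2}$, Lemma 2(a,b) makes the variance at least $cn^{-1/2}$. If $h>n^{-\delta}$, then $\operatorname{tr}H^2\le Cn^\delta$, and Lemma 2(c) makes the maximum squared bias at least $cn^{-\delta(2s+1)}=cn^{-1/2}$. Both cases are impossible for large $n$. Hence

$$n^{-1/2}\le h\le n^{-\delta}.$$

In (a), Theorem 1(a) now bounds the maximum risk below by $c\{h^{4m-1/k}+(nh)^{-1}\}$. For odd $r$ and $m=1$, Theorem 2(c) does the same with a constant depending on $k$. Minimizing over $h$ proves (a).

If the maximum risk has order at most (4), the variance forces $h\ge c'n^{-1/(4m+1)}$ for some $c'>0$. It follows that $\beta(H,\mathcal F)=O(\lambda)$. In (b), Theorem 1(a) then shows that $n^{\delta m^2/(r+2m)}$ is bounded. In (c), Theorem 2(a) shows that $n^{\delta\eta}$ is bounded, so $\log n=O((4s)^r)$. These give the stated necessary conditions.

In (d), the choice $\mu=0$ bounds the variance. The continuous seminorms $n^{2m/(4m+1)}\|(I-H_n)\mu\|_n$ are pointwise bounded on the Fréchet space $C^\infty[0,1]$. By the Banach–Steinhaus theorem, they are bounded by a common multiple of $\|\mu\|_{C^s}$ for some $s\ge2m$. Now apply (c). ∎

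For the linear spline, the two terms in (6) give the Sobolev rate $n^{-4/5}$. The best admissible corrections of ranks $2$ and $4$ give only $n^{-7/9}$ and $n^{-11/14}$. For the cubic spline, the four terms in (6) give $n^{-8/9}$, while the best admissible corrections of ranks $4$ and $12$ give $n^{-7/8}$ and $n^{-15/17}$.

For $m\ge2$ we have not determined the exact rate at the remaining fixed ranks. Theorem 1 does show that the least rank giving bias $O(\lambda h^{-\theta})$ as $h\to0$ lies between $m^2/\theta-2m$ and $m^2/\theta$.

It remains to see whether admissibility costs anything in the constant once the rank may grow.

**Theorem 4.** *For any design with $n\ge m$, any $\lambda>0$ and any $\tau>1$, there is a partial spline $H_Z$ with $r\le2m\{1+\log(1+\lambda^{-1})/\log\tau\}$ covariates such that, for all $\mu$,*

$$\mathrm R_n(H_Z,\mu)\le\frac{(1+\tau)^2}{4\tau}\,\mathrm R_n(\tilde H,\mu)+\frac{r\sigma^2}{n}.$$

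**Proof.** Let the vector $y$ be orthogonal to the polynomials of degree less than $m$. Taylor's formula gives $\|y\|_n\le\|y-f\|_n+\|f^{(m)}\|$ for every $f\in W^m$. The minimum of (2) is $\langle Dy,y\rangle_n$, so the nonzero eigenvalues of $D$ lie in $[\lambda/(1+\lambda),1]$.

Let $E_k$ be the spectral projector of $D$ for $(\tau^{-k-1},\tau^{-k}]$. Take for $Z$ the union of bases of the column spaces of the matrices $E_kQ$. This gives the bound on $r$.

We have $I-H_Z=(I-\Omega)D$, where $\Omega=DZ(Z^TDZ)^{-1}Z^T$. The matrix $\Omega$ is idempotent, commutes with every $E_k$, vanishes on the null space of $D$, and fixes the columns of $DQ$.

If $x$ is in the range of $E_k$, then $\Omega x=Dz$ for some $z$ in that range with $\langle Dz,z\rangle_n=\langle x,z\rangle_n$. With $\kappa_\tau=(1+\tau)/(2\sqrt\tau)$, the Kantorovich inequality gives

$$\|Dz\|_n\|z\|_n\le\kappa_\tau\langle Dz,z\rangle_n\le\kappa_\tau\|x\|_n\|z\|_n .$$

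Thus $\|\Omega\|\le\kappa_\tau$. An idempotent other than $0$ or $I$ has the same norm as its complement (see Szyld 2006), so $\|I-\Omega\|\le\kappa_\tau$. Therefore

$$\|(I-H_Z)\mu\|_n\le\kappa_\tau\min_b\|D(\mu-Qb)\|_n=\kappa_\tau\|(I-\tilde H)\mu\|_n .$$

Finally, $\operatorname{tr}H_Z^2\le\operatorname{tr}S_\lambda^2+r$ by Lemma 2(b), and

$$\operatorname{tr}\tilde H^T\tilde H=\operatorname{tr}S_\lambda^2+\operatorname{tr}P(I-S_\lambda^2)\ge\operatorname{tr}S_\lambda^2 .\qquad∎$$

Suppose that (8) holds and $\lambda\asymp n^{-2m/(4m+1)}$. Letting $\tau\to1$ slowly, we see that any rank with $r_n/\log n\to\infty$ allows a risk at most $1+o(1)$ times that of (6). In particular, the first order risk found by Kim (1998) is matched or improved by an admissible partial spline. The covariates in Theorem 4 use the spectral decomposition of $D$, so the operation count of Section 2 does not apply to them.

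## 4. Lemmas

Unless stated otherwise, (8) holds and $n^{-1/2}\le h\le1$. On $W^m$ put

$$[f,g]=\langle f,g\rangle_n+\lambda(f^{(m)},g^{(m)}).$$

The spline $y_\lambda$ fitted to a vector $y$ is characterized by $[y_\lambda,v]=\langle y,v\rangle_n$ for all $v\in W^m$. For $f\in W^{2m}$ write

$$\tilde f=f-f_\lambda,\qquad|f|_\lambda=[\tilde f,\tilde f]^{1/2},\qquad\Delta(f)=\max_{j<m,\ x\in\{0,1\}}h^{-a_j}|f^{(m+j)}(x)| .$$

We also fix smooth functions $\phi_0,\ldots,\phi_{m-1}$, supported in $(1/2,1)$, with $\int x^i\phi_j=\delta_{ij}$ for $i<m$.

The first two lemmas are of a familiar kind in spline smoothing. We prove them because (8) is weaker than quasi-uniformity.

**Lemma 1.** *For $p\in\{m,2m\}$ and $v\in W^p$,*

$$\|v\|_n^2+h^{2p}\|v^{(p)}\|^2\asymp\|v\|^2+h^{2p}\|v^{(p)}\|^2 .$$

*Both sides are at least $ch^{2i+1}\sup|v^{(i)}|^2$ for $i<p$.*

**Proof.** Divide $[0,1]$ into intervals $U$ with lengths in $[h,2h]$. For $x,t\in U$ we have $v(x)^2\le2v(t)^2+4h\int_U(v')^2$. Average one variable over $U$ and the other over the design points in $U$. By (8), each of $\|v\|^2$ and $\|v\|_n^2$ is then at most $C$ times the other plus $Ch^2\|v'\|^2$. This proves the equivalence for $p=1$.

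For $p>1$ use the inequality $\|v'\|\le C(d^{-1}\|v\|+d^{p-1}\|v^{(p)}\|)$, valid for $0<d\le1$. The choice $d=h$ bounds $\|v\|_n$. If $h\le h_0$ for a small constant $h_0$, the choice $d=h/h_0$ lets us absorb the term in $\|v\|$ and gives the reverse bound. That bound at $h_0$ implies it for larger $h$. The last assertion is Sobolev's inequality on an interval of length $h$. ∎

**Lemma 2.** *(a) $c/h\le\operatorname{tr}S_\lambda^2\le C/h$.*

*(b) For any design, any $\lambda$ and any $H\in\mathcal A(\lambda,r)$, we have $|\operatorname{tr}H^2-\operatorname{tr}S_\lambda^2|\le r$.*

*(c) If $H$ is symmetric and $p$ is a positive integer with $4\operatorname{tr}H^2\le p\le n^{1/2}/3$, then $\beta(H,C^s)\ge cp^{-s-1/2}$.*

**Proof.** Let $v$ be the spline fitted to $n$ times the $i$th unit vector. Then $[v,v]=v(t_i)=n(S_\lambda)_{ii}$, and $v(t_i)^2\le Ch^{-1}[v,v]$ by Lemma 1. Hence $\operatorname{tr}S_\lambda^2\le\operatorname{tr}S_\lambda\le C/h$.

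For $p\le n^{1/2}/3$, let $f_1,\ldots,f_p$ be rescaled copies of a smooth bump, supported inside the intervals $((i-1)/p,i/p)$ and equal to $1$ on their middle thirds. They are orthogonal as vectors, with $\|f_i\|_n^2\asymp1/p$ and $\|f_i\|_{C^s}\le Cp^s$.

If $p=\lfloor1/(3h)\rfloor\ge1$, then $[f_i,f_i]\le C/p$ and

$$\|f_i\|_n^4=[(f_i)_\lambda,f_i]^2\le\langle S_\lambda f_i,f_i\rangle_n\,[f_i,f_i].$$

So $\|S_\lambda f_i\|_n\ge c\|f_i\|_n$, and $\operatorname{tr}S_\lambda^2\ge cp$. If $h>1/3$, use $\operatorname{tr}S_\lambda^2\ge1$. This proves (a).

By Weyl's inequalities, the $(i+r)$th largest eigenvalue of either matrix in (b) is at most the $i$th largest of the other. All the eigenvalues lie in $[0,1]$, so (b) follows.

In (c), some $f_i$ satisfies $\|Hf_i\|_n\le\|f_i\|_n/2$, and hence $\|(I-H)f_i\|_n\ge cp^{-1/2}$. ∎

**Lemma 3.** *For $f,g\in W^{2m}$:*

*(a) $\langle Df,g\rangle_n=\lambda(f^{(m)},g^{(m)})-[\tilde f,\tilde g]$;*

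*(b) $\|Df\|_n\le|f|_\lambda\le C\lambda\{\|f^{(2m)}\|+\Delta(f)\}$;*

*(c) $\Delta(f)\le C\{\lambda^{-1}\|Df\|_n+\|f\|_{W^{2m}}\}$.*

**Proof.** We have $[\tilde f,v]=\lambda(f^{(m)},v^{(m)})$ for all $v\in W^m$, and the vector of values of $\tilde f$ is $Df$. Therefore

$$\langle Df,g\rangle_n=[\tilde f,g]-\lambda(\tilde f^{(m)},g^{(m)})=\lambda(f^{(m)},g^{(m)})-[\tilde g,\tilde f],$$

which is (a).

Integrate $(f^{(m)},v^{(m)})$ by parts $m$ times. This leaves $\pm(f^{(2m)},v)$ and the endpoint terms $\pm f^{(m+j)}v^{(m-1-j)}$. By Lemma 1, $\|v\|\le C[v,v]^{1/2}$ and $|v^{(m-1-j)}|\le Ch^{-a_j}[v,v]^{1/2}$. Taking $v=\tilde f$ proves (b).

For (c), suppose by symmetry that $\Delta(f)$ is attained at $x=0$ with index $j$. Put $\ell=L_0h$, with a constant $L_0\ge1$ to be chosen. If $\ell>1$, then (c) is Sobolev's inequality. Otherwise let $v$ vanish near $1$ and have $v^{(m)}(t)=\phi_j(t/\ell)$. Taylor's formula gives

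$$|(f^{(m)},v^{(m)})|\ge L_0^{j+1}h^{m+1/2}\Delta(f)/j!-C\ell^{m+1/2}\|f^{(2m)}\| .$$

By (a), the left side is at most $\lambda^{-1}(\|Df\|_n\|v\|_n+|f|_\lambda|v|_\lambda)$. Here $\|v\|_n\le C\ell^{m+1/2}$ by (8). Since $\Delta(v)=0$, part (b) gives $|v|_\lambda\le C\lambda\ell^{1/2-m}\le Ch^{m+1/2}$. Applying (b) to $f$ as well, we obtain

$$L_0^{j+1}\Delta(f)/j!\le C\Delta(f)+CL_0^{m+1/2}\{\lambda^{-1}\|Df\|_n+\|f^{(2m)}\|\},$$

with $C$ independent of $L_0$. A large $L_0$ gives (c). ∎

The next two lemmas give the lower bound of Theorem 1.

**Lemma 4.** *There is a constant $\kappa\ge1$, depending only on $m$ and $\gamma$, such that the matrices in (16) satisfy $A\le\kappa\Lambda$ and $\|\Lambda A^{-1}\|\le\kappa$.*

**Proof.** The usual ridge regression identity is

$$\|\Lambda y\|_n^2=\min_f\{\|f\|_{W^{2m}}^2+\lambda^{-2}\|y-f\|_n^2\}.\tag{20}$$

The minimizer is $Fy=J^*\Lambda^2y$, and its residual vector is $\lambda^2\Lambda^2y$. Note that $cI\le\Lambda\le\lambda^{-1}I$.

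We have $\|Fy\|_{W^{2m}}\le\|\Lambda y\|_n\le\lambda^{-1}\|y\|_n$ and $\|Fy\|_n\le\|y\|_n$. Lemma 1 with $p=2m$ then gives $\|Fy\|\le C\|y\|_n$. The Hilbert interpolation space halfway between $L_2$ and $W^{2m}$ is $W^m$ (Lions and Magenes 1972, Chapter 1). Interpolating the two bounds on the linear map $F$ yields

$$\|Fy\|_{W^m}^2\le C\langle\Lambda y,y\rangle_n .$$

Also $\|\lambda^2\Lambda^2y\|_n^2\le\lambda\langle\Lambda y,y\rangle_n$. Using $Fy$ as a trial function in (2) therefore gives $D\le C\lambda\Lambda$. The first assertion follows.

For the second, let $e=Dy$ and extend $u=y_\lambda$ to the real line as a natural spline. Its derivative of order $2m$ is the measure $\nu=(-1)^m(n\lambda)^{-1}\sum_ie_i\delta_{t_i}$. Fix a smooth kernel supported in $[-1,1]$ that reproduces polynomials of degree less than $2m$. Let $f$ be the convolution of $u$ with this kernel at bandwidth $h$. By Taylor's formula,

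$$|f^{(2m)}(t)|+\lambda^{-1}|f(t)-u(t)|\le CG(t),\qquad G(t)=h^{-1}|\nu|([t-h,t+h]).$$

The Cauchy–Schwarz inequality and (8) give

$$G(t)^2\le C\lambda^{-2}(nh)^{-1}\sum_{|t_i-t|\le h}e_i^2 .$$

Integrating this, or summing it over the design with (8), shows that $\|G\|+\|G\|_n\le C\lambda^{-1}\|e\|_n$. Thus

$$\|f^{(2m)}\|+\lambda^{-1}\|y-f\|_n\le C\lambda^{-1}\|Dy\|_n .$$

Lemma 1 with $h=1$ gives $\|f\|\le C(\|f\|_n+\|f^{(2m)}\|)$. Inserting $f$ in (20), we conclude that

$$\|\Lambda y\|_n\le C(\|y\|_n+\lambda^{-1}\|Dy\|_n)\le C\|Ay\|_n .\qquad∎$$

Lemma 4 shows that the eigenvalues of $A\Lambda^{-1}$ are bounded, although we have seen that $2m$ of its singular values are large. The following lemma limits how far a symmetric perturbation of low rank can reduce those singular values. Its proof estimates a perturbation determinant, a classical device (Gohberg and Krein 1969, Chapter IV), in two different inner products.

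**Lemma 5.** *Let $A$ and $\Lambda$ be symmetric positive definite $n\times n$ matrices with $A\le\kappa\Lambda$ and $\|\Lambda A^{-1}\|\le\kappa$, where $\kappa\ge1$. Let $X$ be symmetric with $\operatorname{rank}(X-A)\le r$. Then for $k\le n$ the $k$ largest singular values of $A\Lambda^{-1}$ satisfy*

$$s_1\cdots s_k\le\{8\kappa^3(1+\|X\Lambda^{-1}\|)\}^{r+k}.$$

**Proof.** Put $B=A\Lambda^{-1}$, $Y=X\Lambda^{-1}$, $K=\|Y\|$ and $z=\sqrt{-1}/(2\kappa)$. Define

$$T=(Y-zI)(B-zI)^{-1}=(Y-zI)B^{-1}(I-zB^{-1})^{-1}.$$

Since $\|zB^{-1}\|\le1/2$, each singular value of $T$ is at most $2(1+K)$ times the corresponding singular value of $B^{-1}$. In particular $\|T\|\le2\kappa(1+K)$, and the $k$ smallest singular values of $T$ are bounded by the numbers $2(1+K)/s_i$, $i\le k$.

The matrix $T-I=(Y-B)(B-zI)^{-1}$ has rank at most $r$. So $T$ is the identity on a subspace of codimension at most $r$, and at most $r$ of its singular values exceed $1$. It follows that

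$$|\det T|\le\{2\kappa(1+K)\}^{r+k}/(s_1\cdots s_k).\tag{21}$$

Now put $\hat A=\Lambda^{-1/2}A\Lambda^{-1/2}$ and $\hat X=\Lambda^{-1/2}X\Lambda^{-1/2}$. Then $\|\hat A\|\le\kappa$. Because $\hat X$ is symmetric and $z$ is imaginary, $\|(\hat X-zI)^{-1}\|\le2\kappa$. Hence $T$ is invertible, and $T^{-1}$ is similar to $(\hat A-zI)(\hat X-zI)^{-1}$. This last matrix has norm at most $4\kappa^2$, and it too differs from $I$ by a matrix of rank at most $r$. Therefore

$$|\det T|^{-1}\le(4\kappa^2)^r.\tag{22}$$

Multiplying (21) and (22) completes the proof. ∎

**Lemma 6.** *Let $f$ and $g$ be among the functions $u_k,v_k$ of Section 3 and their reflections, with levels $i<i'$. Then $\lambda^{-1}\langle(H-S_\lambda)f,g\rangle_n$ differs from $(f^{(m)},g^{(m)})$ by at most (19). Moreover $(f^{(m)},g^{(m)})=(\ell_{i'}/\ell_i)^{1/2}$ if $f$ is a $u$ and $g$ is a $v$ at the same endpoint, and it is zero otherwise.*

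**Proof.** The function $f^{(m)}$ is constant on the support of $g$. The constant is $\ell_i^{-1/2}$ if $f$ is a $u$ at the same endpoint, and zero otherwise. Also $\int g^{(m)}$ equals $\ell_{i'}^{1/2}$ for a $v$ and $0$ for a $u$. Reflection multiplies both factors by $(-1)^m$. This proves the second assertion.

For the first, write $H-S_\lambda=D-(I-H)$ and apply Lemma 3(a). By Lemma 3(b), $|f|_\lambda\le C\lambda h^{-a_0}\ell_i^{-1/2}$, and similarly for $g$. So $\lambda^{-1}|[\tilde f,\tilde g]|\le Ch(\ell_i\ell_{i'})^{-1/2}$. Finally, $\|g\|_n\le C\ell_{i'}^{\,m}$ by (8). ∎

The last two lemmas concern the estimator of Section 2.

**Lemma 7.** *Functions satisfying (11) exist for all sufficiently small $\varepsilon$.*

**Proof.** Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Subtract from $x^j\chi(x/\varepsilon)$ the combination of the $\phi_i$ that has the same moments of order less than $m$, and call the result $\psi_j$. Then $\|\psi_j\|\to0$ as $\varepsilon\to0$.

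The function $\omega_j=\psi_j+\alpha\phi_j$ satisfies (11) provided that $\alpha=\|\psi_j+\alpha\phi_j\|^2$. At $\alpha=0$ the right side is the larger. At $\alpha=1/(2\|\phi_j\|^2)$ the right side tends to $\alpha/2$ as $\varepsilon\to0$. So a root exists for small $\varepsilon$. ∎

**Lemma 8.** *For $\mu\in W^{2m}$ put $\xi_{j0}=\|\mu\|_{W^{2m}}$ and*

$$\xi_{jk}=\ell_{jk}^{-1/2}\int_{\min(t,1-t)\le\ell_{jk}}|\mu^{(2m)}(t)|\,dt,\qquad k\ge1 .$$

*If $L$ is a sufficiently large constant, then every ladder (12) satisfies*

$$\|(I-H_Z)\mu\|_n^2\le C\lambda^2\sum_{j=0}^{m-1}\sum_{k=0}^{r_j}\Big(\frac{\ell_{jk}}{\ell_{j,k+1}}\Big)^{2a_j}\xi_{jk}^2 .\tag{23}$$

*Moreover $\sum_{j,k}\xi_{jk}^2\le C\|\mu\|_{W^{2m}}^2$. The constants do not depend on the ladder.*

**Proof.** Covariates at different endpoints have disjoint supports, so in the first three steps we display only the left endpoint. Write $g=\mu^{(m)}$.

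*Step 1: an orthogonal basis.* The lengths (12) with $k\ge1$ are distinct powers of $\varepsilon$. Of any two functions $w_{jk}$, the wider therefore equals its monomial $t^j$ on the support of the narrower. By (11),

$$(t^i,w_{jk})=\delta_{ij}\|w_{jk}\|^2\quad(i<m),\qquad(w_{jk},w_{j'k'})=\delta_{jj'}\min(\|w_{jk}\|^2,\|w_{j'k'}\|^2).$$

Interpret $w_{j,r_j+1}$ and $z_{j,r_j+1}$ as zero, and put $\zeta_{jk}=w_{jk}-w_{j,k+1}$ for $1\le k\le r_j$. These functions are orthogonal and span the same space as the $w_{jk}$. They satisfy $\|\zeta_{jk}\|^2\asymp\ell_{jk}^{2j+1}$ and $(t^i,\zeta_{jk})=\delta_{ij}\|\zeta_{jk}\|^2$ for $i<m$.

*Step 2: the $L_2$ projection.* Let $d_{jk}=(g,\zeta_{jk})/\|\zeta_{jk}\|^2$ and $d_{j0}=0$. On $[0,\ell_{jk}]$, the difference between $g$ and its Taylor polynomial of degree $m-1$ at $0$ has $L_2$ norm at most $\ell_{jk}^m\xi_{jk}$. Step 1, together with Sobolev's inequality for $k=0$, gives

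$$|d_{jk}-g^{(j)}(0)/j!|\le C\ell_{jk}^{a_j}\xi_{jk},\qquad0\le k\le r_j.\tag{24}$$

The $L_2$ projection of $g$ onto the span of the $w_{jk}$ is

$$w=\sum_{j,k}d_{jk}\zeta_{jk}=\sum_{j,k}(d_{jk}-d_{j,k-1})w_{jk}.$$

The functions $w_{jk}^{(m)}$ have norms at most $C\ell_{jk}^{-a_j}$. They are supported in the nonoverlapping intervals $[\varepsilon\ell_{jk},\ell_{jk}]$. If $\Sigma$ denotes the double sum in (23), then (24) gives $\|w^{(m)}\|^2\le C\Sigma$.

Also $w^{(j)}(0)=j!\,d_{j,r_j}$ and $\ell_{j,r_j+1}<Lh$. So (24) gives $h^{-2a_j}|(g-w)^{(j)}(0)|^2\le C\Sigma$.

Let $z^0$ be the combination of the covariates at both ends whose $m$th derivative is the $L_2$ projection of $g$, and put $f=\mu-z^0$. By Lemma 3(b), we have shown that $|f|_\lambda^2\le C\lambda^2\Sigma$.

*Step 3: an inverse inequality.* Lemma 3(b) gives $|z_{jk}|_\lambda\le C\lambda h^{-a_j}$. Hence

$$\lambda^{-1}|z_{jk}-z_{j,k+1}|_\lambda^2\le Ch^{2j+1}\le C(h/\ell_{jk})\|\zeta_{jk}\|^2,$$

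with $C$ independent of $L$. The ratios $h/\ell_{jk}$ of the retained lengths sum to at most $2/L$. Expand in the basis of Step 1 and apply the Cauchy–Schwarz inequality. For large $L$, every combination $z$ of the covariates then satisfies $|z|_\lambda^2\le\frac12\lambda\|z^{(m)}\|^2$. By Lemma 3(a),

$$\langle Dz,z\rangle_n\ge\tfrac12\lambda\|z^{(m)}\|^2\ge|z|_\lambda^2 .\tag{25}$$

*Step 4: the partial spline.* We have $(I-H_Z)\mu=D(f-z)$ for some combination $z$ of the covariates. The normal equations give $\langle D(f-z),z\rangle_n=0$. Since $(f^{(m)},z^{(m)})=0$, inequality (25) and Lemma 3(a) yield

$$|z|_\lambda^2\le\langle Dz,z\rangle_n=\langle Df,z\rangle_n=-[\tilde f,\tilde z]\le|f|_\lambda|z|_\lambda .$$

Thus $\|(I-H_Z)\mu\|_n\le|f|_\lambda+|z|_\lambda\le2|f|_\lambda$, which proves (23).

For the last assertion, observe that

$$\ell^{-1}\Big(\int_0^\ell|\mu^{(2m)}|\Big)^2\le4\int_\ell^{2\ell}\Big(t^{-1}\int_0^t|\mu^{(2m)}|\Big)^2dt .$$

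The intervals $[\ell_{jk},2\ell_{jk}]$ with $k\ge1$ are disjoint, so Hardy's inequality completes the proof. ∎
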